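# A SHORT PROOF OF PASTOR'S INEQUALITY BETWEEN GENERALIZED SECOND-ORDER DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a locally Lipschitz function on an open subset of a normed space, K. Pastor proved that the second-order directional derivative built from Clarke gradients does not exceed the Schwarz derivative. We prove this by minimizing a single function on an interval, with no mean value theorem and no calculus rule for generalized gradients. The argument also allows the upper limit in the Schwarz derivative to be replaced by the lower limit. We include a complete proof of the resulting characterization of convexity.

**Keywords:** generalized second-order directional derivative, Clarke generalized gradient, Schwarz derivative, convexity.

**2020 Mathematics Subject Classification:** 26A27, 26A51, 49J52.

## 1. Introduction and preliminaries

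A second-order derivative of a nonsmooth function can be formed from second differences of its values or from first differences of its generalized gradients. Inequalities between the two kinds transfer criteria for convexity and optimality from one to the other.

Relations among such derivatives are studied for locally Lipschitz functions in [10] and for $C^{1,1}$ functions in [8]. The Peano and Dini derivatives are compared in [1], in connection with optimality conditions. Convexity is characterized by second-order derivatives of Dini type in [4, 5, 6], and [6] also gives a second-order Taylor inequality.

The main theorem of Pastor's paper [9, Theorem 2.1] states that
$$f''(x)(h,h)\le f''_S(x)(h,h)$$
for every locally Lipschitz $f$; the notation is recalled below. It leads to a characterization of convexity [9, Theorem 2.2]. The proof in [9] passes to one variable by a chain rule, normalizes the resulting function $\varphi$, and treats an infinite derivative in a separate lemma. It then applies a variant of the Lebourg mean value theorem to $(\varphi(t)+\varphi(-t))/t$, estimating the generalized gradient of this function by the sum and quotient rules. We know of no other published proof in this generality.

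Our aim is to replace all of these steps by one. We subtract from $f$, on the segment $[x-th,x+th]$, a parabola with the same second difference as $f$. What remains has a minimum point other than $x$, and the required generalized gradient is found at that point.

The devices involved are classical. Subtracting a parabola is familiar from the proof of Taylor's formula and from Schwarz's argument for the symmetric derivative. Taking a one-sided derivative at a minimum point, which may be an endpoint, is how the mean value inequality for Dini derivatives is proved; see Diewert [3] and [7, Proposition 1]. Our contribution is to combine them on the whole symmetric segment, so that no cases have to be distinguished.

In what follows, $X$ is a real normed space with dual $X^*$ and unit sphere $S_X$, the set $U\subset X$ is open, and $f:U\to\mathbf R$ is locally Lipschitz. As usual, $y=x$ is allowed in limits as $y\to x$. Second-order derivatives may be infinite.

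**Definition 1.1** [2]. For $x\in U$ and $v\in X$, the Clarke directional derivative and the Clarke generalized gradient are
$$f^\circ(x,v)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{f(y+\lambda v)-f(y)}{\lambda},$$
$$\partial_cf(x)=\{q\in X^*:\langle q,w\rangle\le f^\circ(x,w)\text{ for all }w\in X\}.$$

The proof of the inequality needs only the following fact about them. We recall its standard proof, which does not require $X$ to be complete.

**Proposition 1.1** [2, Propositions 2.1.1 and 2.1.2]. *For every $x\in U$ and $v\in X$ there is $q\in\partial_cf(x)$ with $\langle q,v\rangle=f^\circ(x,v)$. In particular, $\partial_cf(x)\ne\emptyset$.*

**Proof.** The function $f^\circ(x,\cdot)$ is positively homogeneous, and $|f^\circ(x,w)|\le L\|w\|$, where $L$ is a Lipschitz constant of $f$ near $x$. Splitting the increment $f(y+\lambda u+\lambda w)-f(y)$ at $y+\lambda u$ shows that it is subadditive. By the Hahn–Banach theorem, it has a linear minorant $q$ that agrees with it at $v$. Since $q\le L\|\cdot\|$, we have $q\in X^*$. ■

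**Definition 1.2** (see [9]). For $x\in U$, $h\in X$ and small $t>0$, put
$$\Delta_tf(x,h)=\frac{f(x+th)+f(x-th)-2f(x)}{t^2}.$$
The Schwarz derivative is $f''_S(x)(h,h)=\limsup_{t\downarrow0}\Delta_tf(x,h)$.

**Definition 1.3** (see [9]). For $x\in U$ and $u,v\in X$, put
$$f''(x)(u,v)=\lim_{t\downarrow0}\ \inf\left\{\frac{\langle q-p,v\rangle}{s}:\ 0<|s|\le t,\ q\in\partial_cf(x+su),\ p\in\partial_cf(x)\right\}.$$
The same formula with $0<s\le t$ defines $f''_+(x)(u,v)$. The strict version is
$$f^{**}(x)(u,v)=\liminf_{y\to x,\ s\downarrow0}\ \inf\left\{\frac{\langle q-p,v\rangle}{s}:\ q\in\partial_cf(y+su),\ p\in\partial_cf(y)\right\}.$$

**Definition 1.4** (see [9]). Suppose that $f$ is of class $C^{1,1}$, that is, it has a locally Lipschitz Gâteaux derivative $\nabla f$. Its lower Michel–Penot second-order derivative is
$$f^{\diamond\diamond}(x)(u,v)=\inf_{z\in X}\ \liminf_{s\downarrow0}\frac{\langle\nabla f(x+sz+su)-\nabla f(x+sz),v\rangle}{s}.$$

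## 2. The inequality and the characterization of convexity

The outer inequality in the next statement is [9, Theorem 2.1].

**Theorem 2.1.** *Let $f$ be locally Lipschitz on an open set $U\subset X$, and let $x\in U$, $h\in X$. Then*
$$f''(x)(h,h)\ \le\ \liminf_{t\downarrow0}\Delta_tf(x,h)\ \le\ f''_S(x)(h,h).$$

**Proof.** Fix $p\in\partial_cf(x)$ and $t>0$ with $[x-th,x+th]\subset U$. Put $c=\Delta_tf(x,h)$ and
$$\psi(s)=f(x+sh)-s\langle p,h\rangle-\tfrac12cs^2,\qquad s\in[-t,t].$$
The function $\psi$ is continuous, and $\psi(t)+\psi(-t)=2\psi(0)$ by the choice of $c$. Hence $\psi$ attains its minimum at some $s\ne0$, for if $0$ is a minimum point, then so are $\pm t$.

Let $y=x+sh$. For $0<\lambda<1$, the inequality $\psi(s-\lambda s)\ge\psi(s)$ reads
$$\frac{f(y-\lambda sh)-f(y)}{\lambda}\ \ge\ -s\langle p,h\rangle-cs^2\Big(1-\frac\lambda2\Big).$$
Letting $\lambda\downarrow0$ and using Proposition 1.1, we find $q\in\partial_cf(y)$ such that
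$$-s\langle q,h\rangle=f^\circ(y,-sh)\ \ge\ -s\langle p,h\rangle-cs^2.$$
Rearranging and dividing by $s^2$ gives
$$\frac{\langle q-p,h\rangle}{s}\ \le\ c.$$
As $0<|s|\le t$, the infimum in the definition of $f''(x)(h,h)$ is at most $c=\Delta_tf(x,h)$. Let $t\downarrow0$. ■

**Remark 2.1.** Another natural route, suggested by the comparison of Peano and Dini derivatives, is to prove a Taylor inequality on each side of $x$ and add the two. It also reaches the lower limit, but it calls for a nonsmooth mean value theorem together with a sum rule, or for integration of an almost everywhere derivative. The proof above uses only Proposition 1.1 and the existence of a minimum on a compact interval.

**Example 2.1.** For $f(s)=s^2$ on $\mathbf R$, with $x=0$ and $h=1$, the three quantities in Theorem 2.1 all equal $2$. They can also be distinct. Let $f(s)=s^2\sin\ln|s|$ for $s\ne0$ and $f(0)=0$. This function is of class $C^{1,1}$, with $f'(0)=0$ and
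$$\frac{f'(s)}s=2\sin\ln|s|+\cos\ln|s|,\qquad \Delta_tf(0,1)=2\sin\ln t.$$
The three quantities are now $-\sqrt5$, $-2$ and $2$.

We finish with [9, Theorem 2.2]. The cycle of implications is the one used in [9]. The standard facts quoted there are proved here, and the proof of (e) ⇒ (a) is Schwarz's classical argument.

**Theorem 2.2.** *For a locally Lipschitz function $f$ on an open convex set $U\subset X$, the following are equivalent:*

- (a) *$f$ is convex;*
- (b) *$f^{**}(x)(h,h)\ge0$ for all $x\in U$, $h\in S_X$;*
- (c) *$f''_+(x)(h,h)\ge0$ for all $x\in U$, $h\in S_X$;*
- (d) *$f''(x)(h,h)\ge0$ for all $x\in U$, $h\in S_X$;*
- (e) *$f''_S(x)(h,h)\ge0$ for all $x\in U$, $h\in S_X$.*

*If $f$ is of class $C^{1,1}$, they are also equivalent to*

- (f) *$f^{\diamond\diamond}(x)(h,h)\ge0$ for all $x\in U$, $h\in S_X$.*

**Proof.** (a) ⇒ (b). Let $y,z\in U$, $p\in\partial_cf(y)$, $q\in\partial_cf(z)$ and $v=z-y$. For $w$ near $y$ and $0<\lambda<1$, convexity gives
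$$\frac{f(w+\lambda v)-f(w)}{\lambda}\le f(w+v)-f(w).$$
Hence $\langle p,z-y\rangle\le f^\circ(y,v)\le f(z)-f(y)$. In the same way, $\langle q,y-z\rangle\le f(y)-f(z)$. Adding, we get $\langle q-p,z-y\rangle\ge0$. With $z=y+sh$, this shows that every quotient in the definition of $f^{**}(x)(h,h)$ is nonnegative.

(b) ⇒ (c). Take $y=x$ in the definition of $f^{**}$.

(c) ⇒ (d). Separating $s>0$ from $s<0$ gives
$$f''(x)(h,h)=\min\{f''_+(x)(h,h),\ f''_+(x)(-h,-h)\}.$$

(d) ⇒ (e). Apply Theorem 2.1.

(e) ⇒ (a). Take distinct $a,b\in U$ and $\varepsilon>0$. Put $\ell=\|b-a\|$, $h=(b-a)/\ell$ and
$$g(s)=f(a+sh)-\Big(1-\frac s\ell\Big)f(a)-\frac s\ell f(b)-\varepsilon s(\ell-s),\qquad s\in[0,\ell].$$
Suppose that $g$ attains its maximum at an interior point $s$. Then, for all small $t>0$,
$$0\ge\frac{g(s+t)+g(s-t)-2g(s)}{t^2}=\Delta_tf(a+sh,h)+2\varepsilon,$$
which contradicts (e). The maximum is therefore attained at an endpoint, where $g$ vanishes. Thus $g\le0$, and letting $\varepsilon\downarrow0$ gives the convexity inequality for $a$ and $b$.

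Finally, let $f$ be of class $C^{1,1}$. The quotient $(f(w+\lambda v)-f(w))/\lambda$ is the average of $\langle\nabla f,v\rangle$ over the segment $[w,w+\lambda v]$. By continuity of $\nabla f$, we get $f^\circ(y,v)=\langle\nabla f(y),v\rangle$, and so $\partial_cf(y)=\{\nabla f(y)\}$ for all $y\in U$. Taking $y=x+sz$ in the definition of $f^{**}$, and $z=0$ in that of $f^{\diamond\diamond}$, we obtain
$$f^{**}(x)(h,h)\le f^{\diamond\diamond}(x)(h,h)\le f''_+(x)(h,h).$$
Hence (b) ⇒ (f) ⇒ (c). ■
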